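# Invertible Steerable Partial Differential Operators and Coupling Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible neural networks are commonly built from coupling layers, and rotation equivariant networks can be built from steerable partial differential operators (PDOs). We ask whether every invertible steerable PDO is a composition of steerable coupling layers and pointwise maps, with no added channels. We answer this for $O(d)$ and $SO(d)$, in every dimension $d\ge2$ and for every field type, by a finite criterion in linear algebra. We solve the criterion in closed form for all representations of $SO(2)$ and $SO(3)$, and for spherical harmonic fields in higher dimensions. There are exactly two obstructions. The first rules out even approximation. The second is arithmetic: on three symmetric traceless matrix fields in $\mathbb R^3$, there is a one-parameter family of invertible steerable PDOs that factor precisely when the parameter is an algebraic number.

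## 1 Introduction

Normalizing flows and reversible networks need layers that can be inverted exactly. A standard choice is the additive coupling layer $(f_1,f_2)\mapsto(f_1+\Phi f_2,f_2)$, which is undone by subtracting the same term (Dinh et al., 2015). If $\Phi$ is a steerable PDO in the sense of Jenner & Weiler (2022), then the layer and its inverse are both local and equivariant. It is natural to ask whether such layers produce all invertible steerable PDOs.

One of the first operators that Jenner & Weiler compute shows that this is a delicate question. Their basis for maps between planar vector fields contains $\operatorname{grad}\circ\operatorname{curl_{2D}}$. Adding the identity gives

$$
\operatorname{id}+\operatorname{grad}\circ\operatorname{curl_{2D}}=\begin{pmatrix}1-\partial_1\partial_2&\partial_1^2\\-\partial_2^2&1+\partial_1\partial_2\end{pmatrix},\tag{1}
$$

which is invertible because gradients have no curl. Up to the sign of one variable, this is the matrix of Cohn (1966), the classical example of a polynomial matrix of determinant one that is not a product of elementary matrices.

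Without equivariance, this difficulty is confined to two channels, since with three or more every such matrix factors (Suslin, 1977). With equivariance, the answer depends on the types of the channels. One additional scalar field makes (1) a product of four coupling layers. We will see that no number of additional non-scalar fields allows it even to be approximated.

Our contributions are the following:

- We characterize the field types on which every invertible steerable PDO factors. On those types, one architecture suffices for each order (Theorem 2).
- We describe the two ways in which factorization fails (Theorem 3).
- We give explicit rules on channel counts for spherical harmonic fields. These include all fields for $SO(2)$ and $SO(3)$ (Theorem 4).

### 1.1 Related work

**Steerable PDOs and coupling layers.** Jenner & Weiler (2022) generalize the PDO-eConvs of Shen et al. (2020) and describe the vector space of steerable PDOs. We study the group of units of this algebra. Without symmetry, factoring a filter into coupling layers is known as lifting, and in one variable it follows from the Euclidean algorithm (Daubechies & Sweldens, 1998).

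**Equivariant factorization.** The closest general results we know are stable ones. Homotopy invariance of equivariant K-theory (Bass & Haboush, 1987; Thomason, 1987) gives a factorization after unspecified fields have been added. Špenko & Van den Bergh (2017) find finite sets of types for which the complexified algebra has finite global dimension. Neither result decides factorization on a given feature space, and we have not found an equivariant version of Suslin's theorem that does.

**K-theory of singular curves.** For many copies of a single real-type field, the problem concerns $SK_1$ of a singular curve. It is known that such groups involve Kähler differentials and therefore detect transcendence (Krusemeyer, 1973; Geller et al., 1989). Our second obstruction is an instance of that mechanism. Van der Kallen (1982) used transcendence and $K_2$ to prove unbounded word length. What we add is a necessary and sufficient criterion for arbitrary mixtures of types, where the algebra is noncommutative and multiplicities may be as small as one.

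## 2 Invertible steerable PDOs

Let $G$ be $O(d)$ or $SO(d)$ with $d\ge2$. Let $\rho=\rho_1\oplus\dots\oplus\rho_n$ be a sum of irreducible real representations, which we call *fields*. A square matrix of polynomials $P$ defines a PDO by substituting $\partial$ for $x$. This PDO is equivariant exactly when

$$P(gx)=\rho(g)P(x)\rho(g)^{-1}\qquad\text{for all }g\in G$$

(Jenner & Weiler, 2022). We identify the PDO with its *symbol* $P$. The steerable symbols form an algebra $A=\bigoplus_k A_k$, graded by degree. We write $A^{ij}$ for the symbols from field $j$ to field $i$, and $t=|x|^2$ for the symbol of the Laplacian.

### 2.1 Coupling networks

A symbol is *invertible* in $A$ exactly when its determinant is a nonzero constant. This is also equivalent to bijectivity on smooth fields, because a complex zero of the determinant gives an exponential solution in the kernel.

A *coupling layer* is a symbol $1+Q$ with $Q\in A^{ij}$ and $i\ne j$. A *pointwise layer* is an invertible element of $A_0$. A *coupling network* is a product of layers of these two kinds. This includes couplings across any splitting of $\rho$ into two subrepresentations. We call $\rho$ **tame** if every invertible steerable PDO on $\rho$ is a coupling network.

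### 2.2 Blocks and traces

A steerable symbol is determined by its values on one line. There it splits into blocks, as in the helicity decomposition of plane waves. Let $L$ be the largest degree of spherical harmonics that occurs in $\operatorname{End}(\rho)$.

**Proposition 1.** *There is an injective homomorphism of graded algebras*

$$\pi=(\pi_\nu):A\to\Lambda=\prod_\nu\Lambda^\nu,\qquad\Lambda^\nu\subseteq M_{N_\nu}(\mathbb R[s]),$$

*which is surjective in degrees at least $L$. Each of the finitely many blocks $\nu$ is of one of two kinds:*

- *Chiral: $\Lambda^\nu=M_{N_\nu}(\mathbb R[s])$.*
- *Achiral: the rows have parities $p_a\in\{0,1\}$, and $\Lambda^\nu$ consists of the matrices whose $(a,b)$ entry has parity $p_a+p_b$ as a polynomial in $s$.*

*Each row belongs to one field, and $\pi_\nu$ sends the projection onto a field to the projection onto its rows. A field has at most two rows in a block.*

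The proof is in Appendix A. We set $p_a=0$ in chiral blocks. All of these objects are defined over the field $\mathbb F$ of real algebraic numbers, and we fix coordinates in which this is so.

For $X\in A_k$, define $\operatorname{tr}_\nu X\in\mathbb R$ by $\operatorname{Tr}\pi_\nu X=(\operatorname{tr}_\nu X)s^k$. Let $\operatorname{tr}X$ be the vector of these numbers. Let $\mathcal N_k$ be the set of blocks with $N_\nu\ge2$, restricted to the chiral ones when $k$ is odd.

A *loop of degree* $k\ge1$ is a pair of homogeneous symbols $Q\in A^{ij}$ and $R\in A^{ji}$, with $i\ne j$, whose degrees add up to $k$. Its *trace* is $\operatorname{tr}(QR)=\operatorname{tr}(RQ)$, which lies in $\mathbb R^{\mathcal N_k}$. Let $\mathfrak e$ be the span of the commutators $QR-RQ$ of loops and of the homogeneous symbols of positive degree in the $A^{ij}$ with $i\neq j$.

### 2.3 The factorization criterion

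Homogeneous elements of $\mathfrak e$ have trace zero. The first condition below asks for the converse, and the second asks that loops have as many traces as possible.

- **(C)** Every $X\in A_k$ with $k\ge1$ and $\operatorname{tr}X=0$ lies in $\mathfrak e$.
- **(S)** For $k=1$ and $k=2$, the traces of loops of degree $k$ span $\mathbb R^{\mathcal N_k}$.

**Theorem 2.** *The following are equivalent.*

1. *$\rho$ is tame.*
2. *For every $k$ there is a $\beta$ such that every invertible steerable PDO of order at most $k$ is a product of at most $\beta$ layers, each of order at most $\beta$.*
3. *Conditions (C) and (S) hold.*

*If (S) holds, it suffices to check (C) in degrees at most $2L$.*

Identity layers can be inserted freely, so statement 2 gives one architecture for each order. The two conditions fail in different ways.

**Theorem 3.**

*(a) If (C) fails, some invertible steerable PDO is not a coefficientwise limit of coupling networks of any depths and orders.*

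*(b) If (S) fails, there is a family $P_c$, $c\in\mathbb R\setminus\{0\}$, of invertible steerable PDOs of bounded order, with coefficients in $\mathbb F[c,c^{-1}]$, such that $P_c$ is not a coupling network for any transcendental $c$. For each $\beta$, only finitely many $c$ give a product of at most $\beta$ layers of order at most $\beta$.*

*(c) If (C) holds and no block has size two, then every invertible steerable PDO with algebraic coefficients is a coupling network. Coupling networks are then dense among the invertible steerable PDOs of order at most $k$, for each $k$.*

Both theorems are proved in Appendices B–D.

## 3 Solutions for spherical harmonic fields

Let $V_l$ be the space of spherical harmonics of degree $l$, so that $V_0$ describes scalar fields and $V_1$ vector fields. For $SO(2)$ and $SO(3)$, these are all the irreducible representations.

**Theorem 4.** *Let $\rho=\bigoplus_lV_l^{\oplus n_l}$ and $N_m=\sum_{l\ge m}n_l$. Then $\rho$ is tame exactly when the following holds for all $m\ge0$.*

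| Group | Condition |
|---|---|
| $SO(2)$ | If $N_m\ge1$, then $n_m\ge1$. |
| $O(d)$ for $d\ge3$, and $SO(d)$ for $d\ge4$ | If $N_m\ge2$, then $n_m+n_{m+1}\ge2$. |
| $SO(3)$ | If $N_m\ge2$, then $n_m+n_{m+1}\ge2$, and also $n_m\ge2$ when $m\ge1$. |

*For $SO(2)$, condition (C) fails whenever $\rho$ is not tame. For $d\ge3$, condition (C) always holds, and the block sizes are the nonzero $N_m$.*

The proof is in Appendix E.

### 3.1 Examples

**Cohn's operator.** Suppose a scalar field is present, and put $Q=\operatorname{grad}$ and $R=\operatorname{curl_{2D}}$. Since $RQ=0$, the operator (1), extended by the identity, equals $(1+Q)(1+R)(1-Q)(1-R)$. If no scalar field is present, Appendix E shows that it is not a limit of coupling networks. This remains true if the couplings may use arbitrary compactly supported steerable kernels or distributions.

**Reflections.** The type $V_0\oplus V_1\oplus V_2$ is tame for $O(3)$ but not for $SO(3)$. The band-limited regular representations $\bigoplus_{l\le l_0}V_l^{\oplus(2l+1)}$ of $SO(3)$ are all tame.

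**Dependence on arithmetic.** For $\rho=V_2^{\oplus3}$ and $d\ge3$, all blocks have size three, (C) holds, and (S) fails. Hence $P_c$ is a coupling network if and only if $c$ is algebraic. Every nonzero rational value of $c$ can be realized, yet any one architecture realizes only finitely many. Adding two vector fields makes the type tame.

## 4 Conclusion

For $O(d)$ and $SO(d)$, two conditions on traces decide whether coupling layers generate all invertible steerable PDOs. For spherical harmonic fields they reduce to rules on channel counts, which can be checked when an architecture is chosen.

Our results concern linear layers before discretization, and the proof gives no explicit value for the depth bound $\beta$. They also leave finite groups open. There a symbol is no longer determined by one line, so the reduction to one variable is not available.

# Supplementary material

We write $O(m)$ in formulas for terms of degree at least $m$. Matrix units are denoted by $E_{ab}$, and $e_{ab}(q)=1+qE_{ab}$ for $a\ne b$.

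## A Proof of the block decomposition

Let $u$ be the last coordinate vector and $H\le G$ the stabilizer of the line $\mathbb Ru$. Define $\chi:H\to\{\pm1\}$ by $hu=\chi(h)u$. Put

$$\Lambda=\bigoplus_{k\ge0}s^k\{X\in\operatorname{End}(\rho):\rho(h)X\rho(h)^{-1}=\chi(h)^kX\text{ for all }h\in H\}.$$

Then $\pi(P)=P(su)$ is a graded homomorphism $A\to\Lambda$. It is injective because $G$ is transitive on spheres.

Given $s^kX\in\Lambda$, the formula $f(gu)=\rho(g)X\rho(g)^{-1}$ defines a steerable function on the unit sphere, of parity $k$. Its entries span a quotient of $\operatorname{End}(\rho)^*$, so they are sums of spherical harmonics of degree at most $L$. If $k\ge L$, multiplying each harmonic component by a power of $t$ extends $f$ to an element of $A_k$. This proves surjectivity in those degrees.

The group $H$ is isomorphic to $O(d-1)\times O(1)$ or to $O(d-1)$. Its irreducible real representations are therefore absolutely irreducible. Decompose each field into such representations, and call the summands rows. A block consists of the rows whose isomorphism class lies in one set $\{\sigma,\sigma\otimes\chi\}$. By Schur's lemma, $\Lambda$ does not connect different blocks.

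If $\sigma\not\cong\sigma\otimes\chi$, identify row $a$ with $\sigma\otimes\chi^{p_a}$. Schur's lemma gives the achiral form. Otherwise, choose an invertible $\phi$ with $\sigma(h)\phi\sigma(h)^{-1}=\chi(h)\phi$. The block is then $M_N(\mathbb R[s\phi])\cong M_N(\mathbb R[s])$.

Rows in one block are isomorphic under $\ker\chi$. Irreducible complex representations of $G$ restrict to $\ker\chi$ without multiplicity, by the classical branching rules. The complexification of a field has at most two summands, so a field has at most two rows in a block.

Finally, each field is a summand of a tensor power of $\mathbb R^d$, and all the choices above are solutions of semialgebraic conditions over $\mathbb F$. They can be made over $\mathbb F$ because it is real closed. ∎

We regard $A$ as a subalgebra of $\Lambda$ from now on.

## B The commutator condition

Let $\mathcal E$ be the group generated by coupling layers. It is normalized by the pointwise layers that preserve each field. By Gaussian elimination over the division algebras $A^{ii}_0$, every coupling network is an element of $\mathcal E$ times such a layer. Evaluation at $x=0$ maps $\mathcal E$ into itself. Hence **a coupling network with $P(0)=1$ lies in $\mathcal E$**. Elements of $\mathcal E$ have determinant one in each block.

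We use a truncated form of Whitehead's identity. For a loop $(Q,R)$ of degree $k$ and an integer $m>k$, put $\theta=\sum_{a<m}(-QR)^a$ and

$$F(Q,R)=(1-R\theta)(1+Q)(1+R)(1-\theta Q)\in\mathcal E.$$

Multiplying out the $2\times2$ matrices gives

$$F(Q,R)=(1+QR)(1+RQ)^{-1}+O(m)=1+QR-RQ+O(k+1).\tag{2}$$

If $\pi_\nu Q=0$ or $\pi_\nu R=0$, then $\pi_\nu F(Q,R)=1$.

**Lemma 5.** *Assume (C). Let $P\in\prod_kA_k$ be a formal series with constant term $1$ and determinant one in each block. For each $m$, there is a $U\in\mathcal E$ with $UP=1+O(m)$.*

*Proof.* Suppose $P=1+X+O(k+1)$ with $X\in A_k$. The determinant condition gives $\operatorname{tr}X=0$, so $X\in\mathfrak e$. By (2), a product of coupling layers and elements $F(Q,R)$ equals $1-X+O(k+1)$. Multiply by it and repeat. ∎

The lemma also holds in $\Lambda$, with rows in the role of fields and elementary matrices as coupling layers. Condition (C) is then automatic. Indeed, for $\nu\in\mathcal N_k$ and distinct rows $a,b$, the diagonal matrix $s^k(E_{aa}-E_{bb})$ is the commutator of the loop

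$$Q=s^{k-p}E_{ab},\qquad R=s^pE_{ba},\qquad p=|p_a-p_b|.\tag{3}$$

**Lemma 6.** *For every coupling network $P$, all homogeneous parts of the formal series $\log(P(0)^{-1}P)$ lie in $\mathfrak e$.*

*Proof.* The bracket of any symbol with an off-diagonal one is a sum of off-diagonal symbols and commutators $QR-RQ$ with $Q\in A^{ij}$, $R\in A^{ji}$, $i\ne j$. Together with the Jacobi identity, this shows that $\mathfrak e$ is a Lie ideal of $A$. It is therefore stable under conjugation by constant coupling layers $1+Q=\exp Q$. It is also stable under layers that preserve each field, and hence under $A_0^\times$.

Let $\hat{\mathfrak e}$ be its completion. By the Baker–Campbell–Hausdorff formula, $A_0^\times\exp\hat{\mathfrak e}$ is a group. It contains every layer. ∎

The proof allows formal power series in the couplings. It therefore covers compactly supported steerable distributions, through the Taylor series of their Laplace transforms.

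**Proof of Theorem 3(a).** Take a traceless $X\in A_k\setminus\mathfrak e$ with $k\geq1$, and let $m>\max(k,L)$. Lemma 5 in $\Lambda$ gives a product $P$ of elementary matrices with $P=\exp X+O(m)$. Then $P^{-1}=\exp(-X)+O(m)$, and both lie in $A$ by Proposition 1. The degree $k$ part of $\log(P(0)^{-1}P)$ is $X$. This expression depends continuously on the coefficients of degree at most $k$, so Lemma 6 excludes convergence to $P$. ∎

If (S) holds, each block of size at least two meets at least two fields. For $k>2L$, every traceless element of $\Lambda^\nu$ of degree $k$ is then a sum of entries between different fields and commutators of such entries, all of degree at least $L$. These entries lie in $A$. This proves the last sentence of Theorem 2.

## C Necessity of the spanning condition

Fix a derivation of the field $\mathbb R$, written as a dot, and apply it to coefficients. It vanishes on $\mathbb F$, so it preserves each $A^{ij}_k$ and commutes with $\pi$. Let a prime denote the derivation that multiplies terms of degree $k$ by $k$. For invertible matrices over $\mathbb R[s]$, put

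$$\omega(M_1,M_2)=\operatorname{Tr}\big(M_1^{-1}M_1'\,\dot M_2M_2^{-1}\big).$$

This is a matrix form of the classical $d\log$ map on $K_2$. The product rule gives

$$\omega(M_1,M_2)+\omega(M_1M_2,M_3)=\omega(M_2,M_3)+\omega(M_1,M_2M_3).$$

Hence $(M_1,a_1)(M_2,a_2)=(M_1M_2,\,a_1+a_2+\omega(M_1,M_2))$ defines a central extension of the stable group $GL(\mathbb R[s])$ by $\mathbb R[s]$.

**Lemma 7.** *The elements $(e_{ab}(q),0)$ generate the graph of a function $w:SL(\mathbb R[s])\to\mathbb R[s]$. This graph is normalized by $(C,0)$ for every invertible constant diagonal $C$. Moreover, $w$ vanishes on matrices that are unitriangular in some ordering of the rows.*

*Proof.* If $M_1$ and $M_2$ are triangular in the same ordering, their diagonals are constant. Then $M_1^{-1}M_1'$ is strictly triangular, and $\omega(M_1,M_2)=0$.

Each Steinberg relation takes place in one such triangular group. So the elements $(e_{ab}(q),0)$ define a homomorphism from the Steinberg group $St(\mathbb R[s])$ to the extension. The surjection $St(\mathbb R[s])\to SL(\mathbb R[s])$ has kernel $K_2(\mathbb R[s])=K_2(\mathbb R)$ (Quillen, 1973). Our homomorphism kills this kernel, because $\omega$ vanishes on constant matrices. Its image is therefore a graph. The other claims follow from the vanishing of $\omega$ on triangular groups. ∎

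**Proof of Theorem 3(b).** Choose $k\in\{1,2\}$ and a nonzero $\alpha\in\mathbb R^{\mathcal N_k}$ orthogonal to the traces of all loops of degree $k$. For a symbol with determinant one in each block, let $W(P)$ be the coefficient of $s^k$ in $\sum_\mu\alpha_\mu w(\pi_\mu P)$.

Consider a coupling layer $1+R$ with $R\in A^{ji}$. Its blocks are unitriangular, and $\dot R(1+R)^{-1}=\dot R$. Therefore

$$w\big(\pi_\mu(P(1+R))\big)-w(\pi_\mu P)=\operatorname{Tr}\pi_\mu(Q\dot R),$$

where $Q$ is the component of $P^{-1}P'$ in $A^{ij}$. The degree $k$ part of the right side is a sum of traces of loops. So $W(P(1+R))=W(P)$, and $W$ vanishes on $\mathcal E$.

Now choose $\nu$ with $\alpha_\nu\ne0$, and let $m>\max(k,L)$. Apply (2) in $\Lambda^\nu$ to the loop (3) with rows $1,2$. This gives a matrix of determinant one,

$$F=\operatorname{diag}\big(1+s^k,(1+s^k)^{-1},1,\dots,1\big)+O(m).$$

Put $C=\operatorname{diag}(c,1,\dots,1)$ and $M_c=FCF^{-1}C^{-1}=1+O(m)$. Let $P_c$ equal $M_c$ in block $\nu$ and the identity in the other blocks. By Proposition 1, it is an invertible steerable symbol. Its order is bounded and its coefficients lie in $\mathbb F[c,c^{-1}]$.

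By Lemma 7, the commutator of $(F,w(F))$ and $(C,0)$ is $(M_c,w(M_c))$. Comparing second components in the lifted identity $M_cCF=FC$ gives

$$w(M_c)=\omega(F,C)-\omega(C,F)-\omega(M_c,CF)=\frac{ks^k}{1+s^k}\,\frac{\dot c}{c}+O(m).$$

Thus $W(P_c)=k\alpha_\nu\dot c/c$. If $c$ is transcendental, there is a derivation with $\dot c=1$, and so $P_c\notin\mathcal E$. Since $P_c(0)=1$, it is not a coupling network.

For fixed $\beta$, the set of realizable $c$ is semialgebraic by the Tarski–Seidenberg theorem. It contains no transcendental number, hence no interval, so it is finite. ∎

## D Proof of the factorization criterion

In this section, we extend scalars from the $\mathbb F$-form of $A$ to an arbitrary field $\Bbbk\supseteq\mathbb F$. This does not affect (C), (S), the block description or Lemma 5.

Put $z=s$ in chiral blocks and $z=s^2$ in the others. Conjugating each block by $\operatorname{diag}(s^{p_a})$ places it in $M_{N_\nu}(\Bbbk[z])$, and we use these coordinates. With $r_0=L+1$, the algebra $A$ contains $\prod_\nu z^{r_0}M_{N_\nu}(\Bbbk[z])$. For $r\ge r_0$, we may therefore view

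$$\Gamma_\nu(r)=\{M\in SL_{N_\nu}(\Bbbk[z]):M\equiv1\bmod z^r\}$$

as a subgroup of $A^\times$. Call a block *small* if $N_\nu=2$ and *large* if $N_\nu\ge3$. For blocks of size one, $\Gamma_\nu(r)$ is trivial.

### D.1 Results from K-theory

Let $B=\Bbbk[z]$, let $I$ be a nonzero ideal, and let $N\ge3$. Write $EL_N(I)$ for the normal closure in $SL_N(B)$ of the $e_{ab}(q)$ with $q\in I$. We use four published results.

**(K1)** The group generated by the $e_{ab}(q)$ with $q\in I$ contains $EL_N(I^2)$ (Tits, 1976).

**(K2)** The quotient of $\ker(SL_N(B)\to SL_N(B/I))$ by $EL_N(I)$ is $SK_1(B,I)$ (Bass et al., 1967). This equals the cokernel of $K_2(B)\to K_2(B/I)$ (Milnor, 1971, §6). The class of a matrix is found by lifting it to $St(B)$ and reducing modulo $I$.

**(K3)** There is an isomorphism

$$K_2(B/z^r)/K_2(\Bbbk)\cong(zB/z^rB)\otimes_\Bbbk\Omega_{\Bbbk/\mathbb Q}$$

that sends $\{v,c\}$ to $\log v\otimes dc/c$, for $v(0)=1$ and $c\in\Bbbk^\times$. This is Theorem 0.1 of Bloch (1975), after exact forms are used to eliminate the terms containing $dz$. See also Gorchinskiy & Tyurin (2018).

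**(K4)** For commuting products of elementary matrices, the commutator of their lifts to the Steinberg group is bimultiplicative. It equals $\prod_a\{v_a,c_a\}$ for $\operatorname{diag}(v_a)$ and $\operatorname{diag}(c_a)$. It is trivial for $e_{ab}(q)$ and $\operatorname{diag}(c_a)$ when $c_a=c_b$ (Milnor, 1971, §§8–9).

Since $K_2(B)=K_2(\Bbbk)$, the groups in (K2) and (K3) agree for $I=(z^r)$.

### D.2 Separating the small blocks

Results (K1) and (K2) do not apply to small blocks, so we need loops that leave them unchanged.

**Lemma 8.** *Assume (S), and let $k\ge1$ and $\nu\in\mathcal N_k$. The unit vector at $\nu$ is a sum of traces of loops $(Q,R)$ of degree $k$, each of which has $\pi_\mu Q=0$ or $\pi_\mu R=0$ in every small block $\mu\ne\nu$.*

*Proof.* Multiplying by powers of $t$ and rescaling reduces the claim to $k\le2$. By (S), the two rows of a small block belong to distinct fields $i,j$. Only loops between these fields can be nonzero in that block. Both fields are absolutely irreducible, since their real endomorphism algebras embed in the $1\times1$ real matrices.

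The traces of degree $k$ loops between $i$ and $j$ form a linear space. If $\rho_i\cong\rho_j$, this space is $\operatorname{tr}A^{ii}_k$. Otherwise, both members of a loop with nonzero trace have degree one. The spaces $A^{ij}_1$ and $A^{ji}_1$ have dimension at most one, because the tensor product of $\mathbb C^d$ with an irreducible complex representation of $G$ is multiplicity free.

Write the unit vector as a sum of traces of loops. For each pair of fields that carries a small block, combine its loops into a single one. Each loop now has trace zero in every small block $\mu\ne\nu$, since no other loop can cancel it there. That trace is a product of two scalar entries, so one of them vanishes. ∎

### D.3 Congruence subgroups

**Proposition 9.** *Suppose that (S) holds, or that $\Bbbk=\mathbb F$ and there are no small blocks. Then $\Gamma_\nu(r)\subseteq\mathcal E$ for all $\nu$ and all sufficiently large $r$.*

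*Proof.* **Large blocks.** If rows $a,b$ belong to different fields and $z^{r_0}\mid q$, then $e_{ab}(q)$ is a coupling layer. If they belong to the same field and $z^{2r_0}\mid q$, it is a commutator of two such layers through a row of another field. Such a row exists by Proposition 1. By (K1), $\mathcal E$ contains $EL_{N_\nu}((z^r))$ in each large block, where $r=4r_0$.

By (K2) and (K3), it remains to realize every class in

$$\mathcal S=\bigoplus_{\nu\text{ large}}(zB/z^rB)\otimes\Omega_{\Bbbk/\mathbb Q}$$

by an element of $\mathcal E\cap\prod_{\nu\text{ large}}\Gamma_\nu(r)$. If $\Bbbk=\mathbb F$, then $\Omega_{\Bbbk/\mathbb Q}=0$, which settles the second case of the proposition. Assume (S) from now on.

Take one of the loops $(Q,R)$ that Lemma 8 provides for a large block, with $Q\in A^{ij}$. Form $F=F(Q,R)$ with $m$ large. Let $C$ multiply field $i$ by $c\in\Bbbk^\times$ and fix the other fields. Then $FCF^{-1}C^{-1}$ lies in $\mathcal E$. It equals $1+O(m)$ by (2), and it is the identity in all blocks that are not large.

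In a large block $\mu$, the reduction of $F$ modulo $z^r$ preserves each field. As $B/z^r$ is local, this reduction is a diagonal matrix times elementary matrices within the fields. We append one diagonal entry to $C$ to make its determinant one, which does not change the commutator. By (K4), the class of the commutator is $\{\det\pi_\mu(1+QR),c\}$. Under (K3), this becomes

$$\log\det\pi_\mu(1+QR)\otimes\frac{dc}{c}=\operatorname{tr}_\mu(QR)\,s^k\otimes\frac{dc}{c}+O(k+1).$$

Grade $\mathcal S$ by degree in $s$. The forms $dc/c$ span $\Omega_{\Bbbk/\mathbb Q}$, and loops can be rescaled. By Lemma 8, the displayed leading terms therefore generate each graded piece additively. There are finitely many pieces, so descending induction on the degree gives all of $\mathcal S$. Hence $\Gamma_\nu(r)\subseteq\mathcal E$ for large $\nu$.

**Small blocks.** Let $\nu$ be small. Apply Lemma 8 with $k=1$ if $\nu$ is chiral and $k=2$ otherwise, and select a loop with nonzero trace at $\nu$. Its two entries in block $\nu$ are monomials in $z$ whose product has degree one. After rescaling and relabeling, we have $\pi_\nu Q=E_{12}$ and $\pi_\nu R=zE_{21}$. For polynomials $a,b,c,e$ in $z$, define

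$$\Phi\begin{pmatrix}a&b\\zc&e\end{pmatrix}=\begin{pmatrix}a(QR)&b(QR)Q\\R\,c(QR)&e(RQ)\end{pmatrix}$$

on the two fields of the loop, extended by the identity on the others. The map $\Phi$ is multiplicative. It sends $e_{12}(q)$ and $e_{21}(zq)$ to coupling layers.

Every matrix of this form with determinant one and $a(0)=1$ is a product of such elementary matrices. To see this, while $c\ne0$, reduce $a$ modulo $zc$ if $\deg a>\deg c$, and reduce $c$ modulo $a$ otherwise. These row operations preserve $a(0)=1$ and end with $c=0$, at which point the matrix is upper unitriangular.

Thus $\Phi(M)\in\mathcal E$ for $M\in\Gamma_\nu(r')$. Take $r'$ large. Then $\Phi(M)$ equals $M$ in block $\nu$. It is the identity in the other blocks of size at most two, because $QR$ and $RQ$ vanish there and $b(0)=c(0)=0$. In each large block $\mu$, it lies in $\Gamma_\mu(r)\subseteq\mathcal E$. Cancelling these components gives $M\in\mathcal E$. ∎

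### D.4 Completing the proofs

**Proof of Theorem 2.** Statement 2 implies statement 1, which implies statement 3 by Theorem 3(a) and (b).

Assume (C) and (S), and let $P$ be invertible over $\Bbbk$. After a pointwise layer, $P(0)=1$, so its block determinants are one. Lemma 5 gives $U\in\mathcal E$ with $UP\in\prod_\nu\Gamma_\nu(r)$ for $r$ as large as we like. Proposition 9 then gives $P\in\mathcal E$. So factorization holds over every $\Bbbk\supseteq\mathbb F$.

Suppose statement 2 fails for some $k$. For each $\beta$, choose a real invertible symbol of order at most $k$ that violates the bound $\beta$. These symbols define an invertible symbol over a nonprincipal ultrapower of $\mathbb R$, which factors within some bound $\beta_0$. Factoring within $\beta_0$ is a first-order property of the coefficients. By Łoś's theorem, infinitely many of the chosen symbols have it, which is a contradiction. ∎

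**Proof of Theorem 3(c).** Apply Lemma 5 and Proposition 9 in the same way with $\Bbbk=\mathbb F$. The invertible symbols of order at most $k$ form a semialgebraic set defined over $\mathbb F$, and the $\mathbb F$-points of such a set are dense in it. ∎

## E Proofs for spherical harmonic fields

We prove Theorem 4 by checking (C) and (S).

### E.1 The group $SO(2)$

Here $H=\{\pm1\}$. There is one block, which is achiral, and $\operatorname{tr}X=\operatorname{Tr}X(u)$. Identify $V_l$ with $\mathbb C$ for $l\ge1$, and put $\zeta=x_1+ix_2$. By the solution table of Jenner & Weiler (2022), the symbols $V_l\to V_{l'}$ are

$$f\mapsto p(t)\,\zeta^{l'-l}f+q(t)\,\zeta^{l+l'}\bar f,\qquad p,q\in\mathbb C[t].$$

A negative power of $\zeta$ stands for the corresponding positive power of $\bar\zeta$. We take $f$ real if $l=0$, and take the real part if $l'=0$.

Suppose the condition of Theorem 4 holds. For $l\ge2$, a homogeneous symbol of positive degree on $V_l$ factors through the map $f\mapsto\bar\zeta f$ to $V_{l-1}$. For $l=1$, it is a sum of symbols that factor through the real and imaginary parts of $\bar\zeta f$, which are scalars. Modulo $\mathfrak e$, we can thus move every diagonal symbol down to one fixed scalar field. There it is determined by its trace, which proves (C). If $\dim\rho\ge2$, there is a second scalar field or a vector field. Either gives a loop with $QR=t$ on the first scalar field, which proves (S).

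Otherwise, there is an $l\ge1$ with $n_l\ge1$ and $n_{l-1}=0$. Let $J\in A_0$ act by $i$ on the fields of degree at least $l$, and by zero on the others. The displayed formula shows that $J$ commutes with $A_0$ and $A_1$. Every loop of degree two has a member in one of these spaces. Hence the functional $X\mapsto\operatorname{Tr}(JX(u))$ vanishes on $\mathfrak e\cap A_2$. It does not vanish on the traceless symbol $tJ$, so (C) fails.

If $n_0=0$ and $n_1\ge1$, we may take $l=1$. The functional then has value $1$ on $\operatorname{grad}\circ\operatorname{curl_{2D}}$, which is the logarithm of (1). Lemma 6 gives the claim about Cohn's operator in Section 3.1.

### E.2 Dimensions $d\ge3$

Realize $V_l$ as harmonic polynomials of degree $l$ in $y\in\mathbb R^d$. Under $\ker\chi$, it contains the harmonics of each degree $m\le l$ in $d-1$ variables once. So the blocks are indexed by $m$ and have sizes $N_m$. A block is chiral exactly when these harmonics are not absolutely irreducible, that is, when $G=SO(3)$ and $m\ge1$.

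Define the divergence $\delta:V_l\to V_{l-1}$ and the gradient $\gamma:V_l\to V_{l+1}$ by

$$\delta f=x\cdot\partial_yf,\qquad\gamma f=(x\cdot y)f-\frac{|y|^2}{2l+d-2}\,\delta f.$$

Direct differentiation gives

$$\delta\gamma=t+\frac{2l+d-4}{2l+d-2}\,\gamma\delta\qquad\text{on }V_l.\tag{4}$$

By induction on $l$, the operator $\delta\gamma$ at $x=u$ is positive on every row of $V_l$. Thus $\gamma$ and $\delta$ are nonzero between the rows of $V_l$ and $V_{l+1}$ in each block $m\le l$. For $SO(3)$, we also have the curl $\kappa=x\cdot(y\times\partial_y)$, which is nonzero on the rows with $m\ge1$. Put $Z_m=\kappa$ if block $m$ is chiral, and $Z_m=t$ otherwise.

**A triangular basis.** The symbols

$$\gamma^{l-m}Z_m^{\,j}\,\delta^{l-m},\qquad0\le m\le l,\quad j\ge0,\tag{5}$$

form a basis of the steerable symbols on $V_l$. Each is nonzero in block $m$ and zero in higher blocks, so those of a given degree are independent.

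To count dimensions, use $\mathbb R[x]=\bigoplus_{a,j}t^aV_j$. By the Clebsch–Gordan rule, the spherical harmonics in $V_l\otimes V_l$ are one copy of $V_j$ for each $j=0,2,\dots,2l$, or for each $j=0,1,\dots,2l$ when $G=SO(3)$. This agrees with (5) in every degree. The same rule shows that first-order homogeneous symbols between different $V_l$ are multiples of $\gamma$ or $\delta$.

**Condition (C).** For each block $m$, choose a field of least degree $l(m)\ge m$. A symbol (5) of positive degree on any other field has the form $QR$, where $Q=\gamma^{l-l(m)}$ starts at the chosen field. Modulo $\mathfrak e$, it equals $RQ$. This symbol acts on the chosen field and vanishes in blocks above $m$, so it is a combination of basis elements with index at most $m$.

By descending induction on $m$, every $X\in A_k$ with $k\geq1$ is congruent modulo $\mathfrak e$ to a combination with at most one basis element for each $m$. The traces of these elements are triangular, hence independent. So $\operatorname{tr}X=0$ implies $X\in\mathfrak e$.

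**Condition (S).** Let $\mathbf b_l$ be the trace of $\delta\gamma$ on $V_l$, which is also the trace of $\gamma\delta$ on $V_{l+1}$. Its last nonzero entry is at $m=l$, so these vectors are independent. By (4) and the dimension count, $\delta\gamma$ and $\gamma\delta$ span the symbols of degree two on $V_l$.

Loops of degree two between two copies of $V_l$ therefore contribute $\mathbf b_l$ and, if $l\ge1$, also $\mathbf b_{l-1}$. Loops between $V_l$ and $V_{l+1}$ contribute $\mathbf b_l$, and other pairs contribute nothing. So the traces span the space with basis $\{\mathbf b_l:n_l+n_{l+1}\ge2\}$. Each such $l$ has $N_l\ge2$. Comparing dimensions, (S) holds in degree two exactly when $N_m\ge2$ implies $n_m+n_{m+1}\ge2$.

In degree one, (S) is empty unless $G=SO(3)$. In that case, a loop with nonzero trace joins two copies of some $V_l$ with $l\ge1$, and its product is a multiple of $\kappa$. The trace of $\kappa$ on $V_l$ has its last nonzero entry at $m=l$. The same comparison shows that (S) holds in degree one exactly when $n_m\ge2$ for every $m\ge1$ with $N_m\ge2$. ∎
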